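# A Short Proof of the Pareto Leap Intersection Criterion for Biobjective Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choices that mix discrete alternatives with two competing goals lead to biobjective mixed-integer programs (BOMIPs), whose outcome sets split into slices. The Pareto Leap algorithm of de Castro and Wiecek moves between slices by alternating a leap problem with a test based on a strict achievement scalarizing function (ASF). Their main theorem concerns an infinite alternation between two slices: the step sizes and test values tend to zero exactly when the two sequences of outcomes converge to a common weak Pareto point. We prove this theorem from one chain of inequalities. We assume that each slice problem has a compact feasible set and continuous objectives, and we do not need convexity. The proof also shows that the condition on the test values is redundant. For the maximum ASF, we show that every such infinite alternation converges to a common point of the two slices.

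**Keywords:** multiobjective optimization, mixed-integer programming, Pareto slices, achievement scalarizing functions
**MSC Codes:** 90C11, 90C29, 90C30

## 1 Introduction

A designer often has to select one of several configurations and then tune its continuous parameters against two competing goals. Such a task is modeled by a biobjective mixed-integer program (BOMIP). Each choice of the integer variables leaves a continuous problem, whose outcome set is called a slice. It is then important to know which slices reach the Pareto set and where one slice takes over from another.

Exact methods for linear problems are surveyed in [5]. For nonlinear problems, approximations of the Pareto set are computed by branch-and-bound [3] or by decomposition into slices [4], and optimization over a family of convex subproblems is studied in [1]. Tabu constraints, which exclude a given integer assignment, are used for linear BOMIPs in [7].

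The work closest to ours is that of de Castro and Wiecek [2], who bring tabu constraints to nonlinear BOMIPs. Their algorithm, Pareto Leap, jumps from a weak Pareto point to a different slice and checks the landing point with an achievement scalarizing function (ASF). Their main theorem, [2, Proposition 3.10], characterizes when an infinite alternation between two slices converges to a common weak Pareto point. The proof in [2], which is the only one we know, first shows that the landing points are weakly efficient within their slice. It deduces that four scalar sequences are monotone, bounds them by ideal and nadir points, and invokes a closedness result of Ward [8]. The converse is handled by separate estimates.

Our observation is that only the points of departure need to be analyzed. They always converge to a weak Pareto point, and each landing point differs from its point of departure by a horizontal step and a vanishing error. Both implications can be read off from this. The monotonicity of the departure points and the squeezing of the second components already appear in [2]. What we add is that these two facts make the rest of the machinery unnecessary.

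Assuming only that the slice problems have compact feasible sets and continuous objectives, we make three contributions.

1. We prove the main theorem of [2] for every strict ASF, with no auxiliary lemma and no convexity, and we show that one of its two limit conditions implies the other (Theorem 3.4).

2. We obtain the efficiency tests of [2, Propositions 3.1, 3.3 and 3.7] from a single short lemma (Proposition 3.2). The proof of Theorem 3.4 does not depend on them.

3. For the maximum ASF, we prove that an infinite alternation between two slices forces them to intersect (Proposition 4.1). An example shows that this fails for some other strict ASFs.

Section 2 fixes the notation, and Section 3 contains the proofs of the results of [2]. Section 4 examines how the theorem is used in the algorithm and gives the example. Section 5 concludes.

## 2 Preliminaries

For $u,v\in\mathbb{R}^2$, we write $u<v$ when $u_1<v_1$ and $u_2<v_2$. Let $X\subseteq\mathbb{R}^{n_C}\times\mathbb{Z}^{n_I}$ be nonempty and consider

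$$
\min\ f(x,z)=\big(f_1(x,z),f_2(x,z)\big)\quad\text{s.t.}\quad (x,z)\in X. \tag{BOMIP}
$$

Throughout, we assume that for each $z\in\mathbb{Z}^{n_I}$ the map $f(\cdot,z)$ is continuous and the set $X(z)=\{(x,z')\in X\mid z'=z\}$ is compact. These are the standing assumptions of [2], with the convexity of $f(\cdot,z)$ omitted.

**Definition 2.1.** The **outcome set** is $Y=f(X)$, and the **slice** of $z$ is the compact set $Y(z)=f(X(z))$.

i. A point $y\in Y$ is a **weak Pareto point** if no $w\in Y$ satisfies $w<y$. These points form the set $\mathcal{P}_w$, and their preimages in $X$ are the **weakly efficient solutions**.

ii. The set $\mathcal{P}_w(z)$ is defined in the same way with $Y(z)$ in place of $Y$.

iii. The slice $Y(z)$ is a **weak Pareto slice** if $\mathcal{P}_w(z)\cap\mathcal{P}_w\neq\emptyset$.

We use Wierzbicki's scalarizing functions [9] in the form adopted in [2].

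**Definition 2.2.** A continuous function $\sigma:\mathbb{R}^2\times\mathbb{R}^2\to\mathbb{R}$ is a **strict ASF** if, for all $y,y',r\in\mathbb{R}^2$,

1. $y<y'$ implies $\sigma(y,r)<\sigma(y',r)$;
2. $\sigma(y,r)<0$ if and only if $y<r$.

**Remark 2.3.** Definition 2.1 gives $\mathcal{P}_w\cap Y(z)\subseteq\mathcal{P}_w(z)$. A strict ASF satisfies $\sigma(y,y)=0$. Indeed, property 2 gives $\sigma(y-(t,t),y)<0\le\sigma(y,y)$ for all $t>0$, and we may let $t\to0$.

From now on, $\sigma$ is a strict ASF.

## 3 Theoretical Results

We recall the two subproblems of [2]. Given a weakly efficient solution $(x^*,z^*)$, the leap problem is

$$
\begin{aligned}
\min_{x,z,\varepsilon}\quad & \varepsilon && (\mathrm{LEAP}(x^*,z^*))\\
\text{s.t.}\quad & f_1(x,z)=f_1(x^*,z^*)+\varepsilon && (1)\\
& f_2(x,z)\le f_2(x^*,z^*) && (2)\\
& z\neq z^*,\quad (x,z)\in X,\quad \varepsilon\ge0. && (3)
\end{aligned}
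$$

The condition $z\ne z^*$ is the tabu constraint, written in [2] as $\sum_i|z_i-z_i^*|\ge1$. An optimal solution $(\hat x,\hat z,\hat\varepsilon)$ is then checked by the test problem

$$
\min_x\ \sigma\big(f(x,z^*),f(\hat x,\hat z)\big)\quad\text{s.t.}\quad (x,z^*)\in X. \qquad (\mathrm{ASFT}(z^*,\hat x,\hat z))
$$

We first consider a single leap. The next lemma isolates a substitution argument that is carried out separately for each efficiency test in [2].

**Lemma 3.1.** Let $(x^*,z^*)$ be weakly efficient and let $(\hat x,\hat z,\hat\varepsilon)$ be optimal for $\mathrm{LEAP}(x^*,z^*)$. If $(x,z)\in X$ and $f(x,z)<f(\hat x,\hat z)$, then $\hat\varepsilon>0$ and $z=z^*$.

*Proof.* Put $a=f(x^*,z^*)$ and $w=f(x,z)$. By (2), $w_2<a_2$, and so $w_1\ge a_1$ because $a\in\mathcal{P}_w$. By (1), $0\le w_1-a_1<\hat\varepsilon$. If $z\neq z^*$, then $(x,z,w_1-a_1)$ would be feasible for the leap problem with a value below the optimum. □

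**Proposition 3.2.** Let $(x^*,z^*)$ and $(\hat x,\hat z,\hat\varepsilon)$ be as in Lemma 3.1, and let $x_0^*$ be optimal for $\mathrm{ASFT}(z^*,\hat x,\hat z)$. Put $b=f(\hat x,\hat z)$ and $c=f(x_0^*,z^*)$.

i. $b\in\mathcal{P}_w(\hat z)$. If $\hat\varepsilon=0$, then $b\in\mathcal{P}_w$.

ii. $b\in\mathcal{P}_w$ if and only if $\sigma(c,b)\ge0$.

iii. If $\sigma(c,b)\le0$, then $c\in\mathcal{P}_w$.

*Proof.* Part i is immediate from Lemma 3.1, since $\hat z\ne z^*$. By the same lemma, $b\notin\mathcal{P}_w$ exactly when some $w\in Y(z^*)$ satisfies $w<b$, that is, $\sigma(w,b)<0$. This proves ii. For iii, suppose that $w\in Y$ and $w<c$. Then $\sigma(w,b)<\sigma(c,b)\le0$, so $w<b$. The lemma gives $w\in Y(z^*)$, contrary to the optimality of $x_0^*$. □

When the test value is negative, the algorithm may leap again from the solution of the test problem. The main theorem describes what happens if this is repeated forever and every leap lands in the same slice.

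**Assumption 3.3.** The integer vectors $z^*$ and $\hat z$ are fixed, and for every $n\ge1$:

1. $(x_n^*,z^*)$ is weakly efficient;
2. $(\hat x_n,\hat z,\hat\varepsilon_n)$ is optimal for $\mathrm{LEAP}(x_n^*,z^*)$;
3. $x_{n+1}^*$ is optimal for $\mathrm{ASFT}(z^*,\hat x_n,\hat z)$, and the optimal value $\sigma_n$ is negative.

This is [2, Assumption 3.8], with the index $n$ displayed in the two subproblems as it is used in the proofs there. We denote the departure and landing points by

$$
a^n=f(x_n^*,z^*),\qquad b^n=f(\hat x_n,\hat z),
$$

so that $\sigma_n=\sigma(a^{n+1},b^n)$.

**Theorem 3.4.** Let Assumption 3.3 hold. Then $a^n$ converges to a point $y\in\mathcal{P}_w$, and the following are equivalent.

i. $\hat\varepsilon_n\to0$ and $\sigma_n\to0$.

ii. $\hat\varepsilon_n\to0$.

iii. The limits of $a^n$ and $b^n$ exist, are equal, and belong to $\mathcal{P}_w$.

When these conditions hold, $y\in\mathcal{P}_w(z^*)\cap\mathcal{P}_w(\hat z)$.

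*Proof.* Since $\sigma_n<0$, we have $a^{n+1}<b^n$. Together with (1) and (2), this gives

$$
b_1^n=a_1^n+\hat\varepsilon_n,\qquad a_2^{n+1}<b_2^n\le a_2^n. \tag{4}
$$

Thus $a_2^{n+1}<a_2^n$, and $a^n\in\mathcal{P}_w$ forces $a_1^{n+1}\ge a_1^n$. Both components of $a^n$ are monotone and $Y(z^*)$ is compact, so $a^n\to y$ for some $y\in Y(z^*)$. An outcome $w<y$ would satisfy $w<a^n$ for large $n$, so $y\in\mathcal{P}_w$.

By (4), $b^n-(\hat\varepsilon_n,0)\to y$. Hence $b^n\to y$ if and only if $\hat\varepsilon_n\to0$, which is the equivalence of ii and iii. If $b^n\to y$, then $\sigma_n\to\sigma(y,y)=0$ by continuity, so i and ii are also equivalent. In that case $y$ lies in the closed set $Y(\hat z)$ as well, and Remark 2.3 gives the last assertion. □

The equivalence of i and iii is [2, Proposition 3.10], proved here for every pair of sequences that satisfies Assumption 3.3.

**Remark 3.5.** The proof uses neither the optimality of the subproblem solutions nor property 1 of Definition 2.2. Theorem 3.4 therefore remains true for merely feasible solutions of the two subproblems, as long as $a^n\in\mathcal{P}_w$ and $\sigma(a^{n+1},b^n)<0$ for all $n$.

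## 4 Intersections in the Pareto Leap Algorithm

Pareto Leap declares an intersection once $\hat\varepsilon_n$ and $|\sigma_n|$ fall below a tolerance. In the discussion following their proposition, de Castro and Wiecek paraphrase condition iii as $\mathcal{P}_w(z^*)\cap\mathcal{P}_w(\hat z)\neq\emptyset$. By Theorem 3.4, condition iii implies that this intersection is nonempty. Whether the converse holds under Assumption 3.3 depends on the ASF. It does hold for the maximum ASF, which is the one used in the example of [2], because then all of these conditions are automatic.

**Proposition 4.1.** Let Assumption 3.3 hold with $\sigma(w,r)=\max\{w_1-r_1,\,w_2-r_2\}$. Then conditions i–iii of Theorem 3.4 hold, and $\mathcal{P}_w(z^*)\cap\mathcal{P}_w(\hat z)\neq\emptyset$.

*Proof.* The limit $y$ of $a^n$ lies in $Y(z^*)$, so the optimality of $x_{n+1}^*$ gives

$$
a_2^{n+1}-b_2^n\le\sigma_n\le\max\{y_1-b_1^n,\ y_2-b_2^n\}.
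$$

By (4), $y_2<a_2^{n+1}$. It follows that $a_2^{n+1}-b_2^n\le y_1-b_1^n$. Using (4) again,

$$
0\le\hat\varepsilon_n=b_1^n-a_1^n\le(y_1-a_1^n)+(a_2^n-a_2^{n+1})\to0,
$$

and Theorem 3.4 applies. □

**Remark 4.2.** No theorem on the termination or completeness of the whole algorithm is proved in [2], and we claim none here. Such a theorem would need extra provisions for weak Pareto slices. For instance, suppose the only slices are $\{(0,0)\}$ and $\{(0,1)\}$. Both are weak Pareto slices, yet a run started at $(0,0)$ stops at once because its leap problem is infeasible.

### 4.1 Example

We show that Proposition 4.1 does not extend to all strict ASFs, even for convex slice problems. With $t^+=\max\{t,0\}$, let

$$
\sigma(w,r)=\max\{0,\ w_1-r_1,\ w_2-r_2\}-(r_1-w_1)^+(r_2-w_2)^+ .
$$

The second term is the product familiar from Nash's bargaining solution [6]. The function $\sigma$ is continuous. It equals $-(r_1-w_1)(r_2-w_2)<0$ when $w<r$, and it equals $\max_i(w_i-r_i)\ge0$ otherwise. Both properties in Definition 2.2 follow.

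For $\beta\in\{0,1\}$, take $X=[-1,\beta]\times\{0,1\}$ and

$$
f(x,0)=\big(x,\ (\min\{x,0\})^2\big),\qquad f(x,z)=(1,x^2)\ \text{ for } z\neq0 .
$$

Let $s_1=1$, and let $s_{n+1}$ be the positive root of $3s^2+2s=s_n^2$. Then $0<s_{n+1}<s_n^2/2\le s_n/2$, so $s_n\to0$. Set $z^*=0$, $\hat z=1$, $x_n^*=\hat x_n=-s_n$ and $\hat\varepsilon_n=1+s_n$. Thus $a^n=(-s_n,s_n^2)$ and $b^n=(1,s_n^2)$. We check the three parts of Assumption 3.3.

1. An outcome with first component below $-s_n$ has second component above $s_n^2$. Hence $a^n\in\mathcal{P}_w$.

2. The point $(\hat x_n,1,\hat\varepsilon_n)$ is feasible for the leap problem. It is optimal because every feasible point has $\varepsilon=1+s_n$.

3. The test objective is nonnegative for $x\le-s_n$ and nondecreasing on $[0,\beta]$. On $[-s_n,0]$ it equals the convex function $-(1-x)(s_n^2-x^2)$, whose derivative $s_n^2+2x-3x^2$ vanishes at $-s_{n+1}$. So $x_{n+1}^*$ is optimal, and $\sigma_n=-(1+s_{n+1})(s_n^2-s_{n+1}^2)<0$.

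Here $\sigma_n\to0$ while $\hat\varepsilon_n\to1$. For $\beta=0$ the two slices are disjoint, so vanishing test values alone do not certify an intersection. For $\beta=1$ both slices contain the weak Pareto point $(1,0)$. For a general strict ASF, therefore, condition iii cannot be weakened to the statement that the weak Pareto sets of the two slices meet.

## 5 Conclusion

The intersection criterion of de Castro and Wiecek follows from (4) and the convergence of bounded monotone sequences. The argument covers every strict ASF and needs only compact feasible sets and continuous objectives for the slice problems. Along an infinite alternation between two slices, the step sizes alone decide whether the two sequences share a limit, and for the maximum ASF they always do.

Two questions are left for further work. One is to determine which strict ASFs share the property in Proposition 4.1. The other is to find a substitute for (4) when there are three or more objectives, since a decrease in one component then no longer determines the direction of the others.
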